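\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The Cut Locus and the Need for Interaction\\
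in Locally Private Riemannian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when interaction is needed for root-$n$ inference about an
intrinsic mean under local differential privacy. The only conditions on the
population are bounded support and quadratic growth of its Fr\'echet
function. On a complete Riemannian manifold without cut locus, one round of
messages gives the root-$n$ rate. On every other complete manifold, and hence
on every compact one, no fixed number of rounds does: with $r$ rounds the loss
is at least an $r$-fold iterated logarithm, which is exact for round spheres.
Typically the loss is polynomial. For an open dense set of metrics on any
compact manifold of dimension $d\ge2$, the one-round minimax rate is
$(n\eps^2)^{-1/(d+1)}$. We find the exact rate for every fixed $r$ and show
that order $\log\log(n\eps^2)$ rounds are necessary and sufficient for the
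root-$n$ rate. We also obtain the exact rates for axial data,
three-dimensional rotations and planar shapes. The lower bounds hold for
arbitrary private messages, and the upper bounds use one bit per participant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many measurements on individuals are directions, axes, rotations or shapes.
Examples include the orientation of a joint and the outline of an anatomical
structure. Such data lie on a compact Riemannian manifold $M$, and they are
often too sensitive to be collected in their original form. Their basic
population summary is the intrinsic, or Fr\'echet, mean
\citep{BhattacharyaPatrangenaru2005}, the minimiser $x_\star$ of
\[
 F(x)=\tfrac12\E\{d(x,Y)^2\},\qquad x\in M.
\]

\citet{ChangJiangHu2026} develop root-$n$ inference for manifold-valued
minimisers when each participant releases one locally private message. They
note that replacing the observation by a private surrogate can move the
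target, and they release randomised gradients at the current iterate instead.
Each pair of participants must then wait for the preceding pair, so the
protocol has $n/2$ rounds. A Euclidean mean needs only one round. This leaves
a basic question open. Could a better surrogate, or any other message sent in
one round or a few, be equally accurate? Or does the geometry itself force
the analyst to interact?

We show that the answer is decided by the cut locus, the set where geodesics
stop being shortest paths. A bounded number of rounds gives the root-$n$ rate
if and only if $M$ has no cut locus. Table~\ref{tab:rates} lists the exact
rates. Among compact manifolds, round spheres have the smallest possible
loss. Generic metrics, including arbitrarily small perturbations of the round
one, have the largest.

\begin{table}[ht]
\centering
\caption{Minimax rates for the intrinsic mean in dimension $d\ge2$, with
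$N=n\eps^2$, $e_r(\kappa)=\frac12[1-\{\kappa/(\kappa+2)\}^r]$, and $\log_r$
the $r$-fold iterated logarithm. With unrestricted interaction the rate is
$N^{-1/2}$ in every row.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Manifold & One round & $r$ rounds\\
\midrule
No cut locus & $N^{-1/2}$ & $N^{-1/2}$\\
Round spheres, products of circles & $N^{-1/2}\log N$ & $N^{-1/2}\log_rN$\\
Rotations of $\R^3$ & $N^{-1/4}$ & $N^{-e_r(2)}$\\
Planar shapes with $k\ge4$ landmarks & $N^{-1/(2k-4)}$ & $N^{-e_r(2k-6)}$\\
Compact, generic metric & $N^{-1/(d+1)}$ & $N^{-e_r(d-1)}$\\
\bottomrule
\end{tabular}
\end{table}

The reason is that the score of an observation jumps when the observation
crosses the cut locus of the query point. Moving mass $h$ across the cut
locus of $x_\star$ therefore moves the mean by about $h$. A participant who
is told $x_\star$ can report on which side the observation lies. Without that
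information, one private message must serve all candidate cut loci at once.
The cost is logarithmic when these loci are parallel and polynomial when they
cross. Each round reduces the set of candidates, and the same difficulty then
reappears at a smaller scale.

The work connects private geometric statistics with the theory of interaction
in local privacy. Private Fr\'echet means have mainly been studied with a
trusted curator and data in a convex ball
\citep{Reimherr2021,Soto2022,JiangChangHu2026}. Without privacy, the cut locus
can alter the limit law or make the Hessian degenerate
\citep{EltznerHuckemann2019,Banerjee2026}, but quadratic growth of $F$ is
enough for the root-$n$ rate \citep{Schotz2019}. We assume quadratic growth
throughout, so the slower rates here have a different cause.

In Euclidean problems, \citet{Smith2017} asked whether private optimization
needs interaction, and \citet{DaganFeldman2020} proved exponential one-round
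lower bounds in high dimension by matching moments. Gaps between one round
and many are also known for quadratic functionals \citep{Butucea2023} and
quantiles \citep{Aamand2025}. Two papers are closest in method.
\citet{Edmonds2020} characterise one-round estimation of linear queries by a
Hilbert-space factorisation norm, and our release is a factorisation
mechanism in their sense. \citet{DuchiRuanYun2018} study batched convex
optimization through nested localisation and obtain exponents of the form
$e_r$. Their lower bounds concern noisy function and gradient oracles over a
class of losses. Here the loss is fixed by the metric and the messages are
arbitrary, so the hard distributions must be built from the geometry.

We also use two ideas from harmonic analysis. The logarithm is that of
triangular truncation, detected by the Hilbert kernel \citep{Kwapien1970}.
The polynomial loss comes from the rotational curvature of
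\citet{PhongStein1986}; \citet{Parcet2023} show that curvature of this kind
obstructs idempotent Schur multipliers. Our task is to find the first
structure, at all scales, in the cut locus of an arbitrary smooth metric, and
the second in that of a generic one.

Section~\ref{sec:method} describes the model and the protocol.
Section~\ref{sec:theory} states the main results, and
Section~\ref{sec:applications} specialises them to the usual sample spaces.
Section~\ref{sec:conclusion} discusses what remains open. All proofs are in
Appendices~\ref{app:upper}--\ref{app:geometry}.

\section{Methodology}\label{sec:method}

\subsection{Geometric and statistical setup}\label{sec:setup}

Let $(M,g)$ be a smooth, connected, complete Riemannian manifold without
boundary, of dimension $d\ge1$. For a compactly supported finite signed
measure $\nu$, put
\[
 \ell(x,y)=\tfrac12d(x,y)^2,\qquad F_\nu(x)=\int\ell(x,y)\,\nu(dy).
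\]
The cut locus $\Cut(x)$ consists of the points beyond which a geodesic from
$x$ ceases to minimise. We say that $M$ \emph{has no cut locus} if $\Cut(x)$
is empty for every $x$. This holds for Hadamard manifolds and fails for every
compact manifold. We use three standard facts.
\begin{enumerate}[(G1)]
\item Each $\Cut(x)$ is closed and has volume zero, and $\ell$ is smooth near
every $(x,y)$ with $y\notin\Cut(x)$.
\item In local coordinates on $M\times M$, $\ell$ is locally Lipschitz and
locally semiconcave, meaning that its distributional Hessian is locally
bounded above. If $t\mapsto\Exp_x(tv)$, $0\le t\le1$, is a minimising
geodesic ending at $y$, then $-v$ is a supergradient of $\ell(\cdot,y)$ at
$x$ \citep[Appendix~B]{FathiFigalli2010}.
\item The points joined to $x$ by at least two minimising geodesics are dense
in $\Cut(x)$ \citep{Bishop1977}.
\end{enumerate}

Participants hold independent observations $Y_1,\ldots,Y_n$ from a law $P$
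on a public closed ball $K=B(o,R)$. If $M$ is compact we take $K=M$. Every
minimiser of $F_P$ lies in $K'=B(o,2R)$, because $F_P>R^2/2\ge F_P(o)$
outside $K'$.

\subsection{Local privacy with limited interaction}\label{sec:ldp}

\begin{definition}[Protocol with $r$ rounds]\label{def:protocol}
In each of $r$ rounds, the server uses public randomness and the earlier
messages to select a set of participants who have not yet responded. It
assigns to each a Markov kernel $Q$ from $K$ to a standard Borel space,
satisfying
\[
 Q(A\mid y)\le e^\eps Q(A\mid y')\qquad\text{for all }A,\ y,\ y'.
\]
The selected participants independently release one message each. The
estimate $\widehat x\in M$ is a function of the transcript, which includes
the public randomness.
\end{definition}

One round covers every private surrogate of the data, followed by any
analysis or bias correction. We write $r=\infty$ when the number of rounds is
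unrestricted. Throughout, $0<\eps\le1$ and $N=n\eps^2\ge1$.
Remark~\ref{rem:approx} treats approximate privacy.

Fix a level $\alpha\in(0,1/4)$, and let $\mathcal P$ be the class of laws
satisfying Assumption~\ref{ass:growth} below. The \emph{minimax radius} is
\[
 \Rad_r=\inf\Bigl\{t:\text{ some $r$-round protocol has }
 \sup_{P\in\mathcal P}\Prob_P\{d(\widehat x,x_\star)>t\}\le\alpha\Bigr\}.
\]
It is the smallest radius of a confidence ball with uniform coverage
$1-\alpha$.

\subsection{One-bit loss release and successive localisation}
\label{sec:procedure}

Suppose the mean is known to lie in $D=B(z,\rho)\cap K'$. A
\emph{smoothing at resolution $h$} is a function
$\ell_h(x,y)=\int\ell(x',y)\,\pi_x(dx')$, where each $\pi_x$ is a probability
measure on $B(x,2h)$. We write it as
\begin{equation}\label{eq:factor}
 \ell_h(x,y)=\ip{a(x)}{b(y)}+b_0(y),\qquad \norm{b(y)}=1,\qquad
 \norm{a(x)-a(x')}\le\Gamma d(x,x'),
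\end{equation}
for $x,x'\in D$ and $y\in K$, with $a$ and $b$ taking values in a separable
real Hilbert space.

\begin{proposition}\label{prop:factor}
For $z\in K'$ and $0<h\le\rho\le2R$, there is a smoothing satisfying
\eqref{eq:factor} with the following bounds, where $C$ depends only on $M$
and $K$.
\begin{enumerate}[(a)]
\item On every $M$, $\Gamma\le C(\rho/h)^{\kappa/2}$ with
$\kappa=\max(d-1,1)$.
\item On a real, complex, quaternionic or octonionic projective space with
its standard metric, $\Gamma\le C(\rho/h)^{\kappa/2}$ with
$\kappa=\dim\Cut(x)$, provided $\kappa\ge1$.
\item On a round sphere, $\Gamma\le C\log(2\rho/h)$.
\item If $M$ has no cut locus, $\Gamma\le C$.
\end{enumerate}
\end{proposition}

The vector $b(Y_i)$ is released by a Gaussian version of the half-space
mechanism of \citet{DuchiJordanWainwright2018}. Let $W_i$ be independent
public isonormal processes on the Hilbert space. Participant $i$ sends
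$Z_i=\operatorname{sign}W_i\{b(Y_i)\}$ with probability $e^\eps/(1+e^\eps)$,
and the opposite sign otherwise. From $m$ such bits the server forms
\begin{equation}\label{eq:estimator}
 \widehat F(x)=\frac{\sqrt{\pi/2}}{m\tanh(\eps/2)}
 \sum_{i=1}^mZ_iW_i\{a(x)\},\qquad
 \widehat x\in\operatorname*{argmin}_{x\in D}\widehat F(x).
\end{equation}

\begin{proposition}\label{prop:round}
The release satisfies Definition~\ref{def:protocol}. If $P\in\mathcal P$ and
$x_\star\in D$, then for every $v\ge1$,
\[
 \Prob\Bigl\{d(\widehat x,x_\star)>C\Bigl(h+\frac{v\Gamma}{\eps\sqrt m}\Bigr)
 \Bigr\}\le Ce^{-v^2}.
\]
\end{proposition}

Algorithm~\ref{alg:main} repeats this step on shrinking balls. The batch
sizes, resolutions and radii are deterministic and are specified in
Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Private intrinsic mean in $r$ rounds}\label{alg:main}
\begin{algorithmic}[1]
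\Require Batch sizes $n_j$, resolutions $h_j$ and radii $\rho_j$, with
$\rho_0=2R$ and $\widehat x_0=o$.
\For{$j=1,\ldots,r$}
\State Publish \eqref{eq:factor} for $B(\widehat x_{j-1},\rho_{j-1})\cap K'$
at resolution $h_j$.
\State Collect one bit from each of $n_j$ new participants.
\State Compute $\widehat x_j$ by \eqref{eq:estimator}.
\EndFor
\State \Return $\widehat x_r$ and the confidence ball
$B(\widehat x_r,\rho_r)$.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}\label{sec:assumptions}

The first condition defines the model. The second concerns only the geometry
and is used for the polynomial lower bounds.

\begin{assumption}[Identification]\label{ass:growth}
For a fixed $\mu\in(0,1)$, the law $P$ on $K$ has a mean $x_\star$ with
\[
 F_P(x)-F_P(x_\star)\ge\tfrac\mu2\,d(x,x_\star)^2,\qquad x\in M.
\]
\end{assumption}

\begin{assumption}[Crossing cut loci]\label{ass:cross}
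The manifold is compact, and $d=\kappa+q$ with integers $\kappa,q\ge1$. There
are coordinates $x$ near a point $x_0$ and $y=(y',y'')\in\R^\kappa\times\R^q$
near a point $y_0$ in which
\begin{equation}\label{eq:normal-form}
 \ell(x,y)=A(x,y)-A_1(x,y)\,|y''-\Phi(x,y')|,\qquad y_0''=\Phi(x_0,y_0'),
\end{equation}
with $A$, $A_1>0$ and $\Phi$ smooth. For every unit vector $\omega\in\R^d$,
the map $y'\mapsto D_x\Phi(x_0,y')\omega\in\R^q$ is either nonzero at $y_0'$
or a submersion there.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:growth} holds with $\mu=1$ in Euclidean space. Our lower
bounds hold for every $\mu<1$, so they do not exploit weak identification.
Assumption~\ref{ass:cross} says that a smooth $\kappa$-dimensional piece of
$\Cut(x)$ either shifts or tilts, to first order, whenever $x$ moves.
\end{remark}

Positive constants $c,C$ may depend on $(M,g)$, $K$, $\mu$ and $\alpha$, but
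not on $n$ or $\eps$. In the statements below they depend on $r$ only when
this is shown by a subscript. Put $\log_0N=N$ and
$\log_rN=\log(e+\log_{r-1}N)$.

\section{Theoretical results}\label{sec:theory}

\subsection{When a bounded number of rounds suffices}

\begin{theorem}[Cut-locus dichotomy]\label{thm:dichotomy}
Let $M$ be any complete Riemannian manifold.
\begin{enumerate}[(a)]
\item For every $K$, $cN^{-1/2}\le\Rad_\infty\le CN^{-1/2}$.
\item If $M$ has no cut locus, then $\Rad_1\le CN^{-1/2}$ for every $K$.
\item Otherwise, for every sufficiently large ball $K$, and for $K=M$ when
$M$ is compact,
\[
 \Rad_r\ge c_r\frac{\log_rN}{\sqrt N}\qquad\text{for every }r\ge1.
\]
\end{enumerate}
\end{theorem}

Part~(c) requires no regularity of the cut locus. In particular, no compact
manifold admits a private surrogate from which intrinsic means can be
recovered at the root-$n$ rate uniformly over $\mathcal P$. Part~(a) shows
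that enough interaction always restores this rate, without a public convex
basin containing the target.

\subsection{Exact rates for every number of rounds}

Recall that $e_r(\kappa)=\frac12[1-\{\kappa/(\kappa+2)\}^r]$, so that
$e_1(\kappa)=1/(\kappa+2)$.

\begin{theorem}[Polynomial lower bound]\label{thm:poly}
Under Assumption~\ref{ass:cross}, for all $r\ge1$,
\[
 \Rad_r\ge c\,r^{-2-\kappa/2}N^{-e_r(\kappa)}.
\]
\end{theorem}

The laws constructed for this bound have smooth densities. Their objectives
are smooth and uniformly strongly convex on one fixed ball that contains all
their means. Giving the analyst such a basin, as in
\citet{ChangJiangHu2026}, therefore does not remove the need for interaction.

\begin{theorem}[Generic metrics]\label{thm:generic}
Let $M$ be any compact connected manifold of dimension $d\ge2$. For every
smooth metric on $M$ and all $r\ge1$,
\[
 \Rad_r\le CN^{-e_r(d-1)}.
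\]
There is an open dense set of metrics, in the $C^\infty$ topology, for which
Assumption~\ref{ass:cross} holds with $\kappa=d-1$. For these metrics and
each fixed $r$,
\[
 \Rad_r\asymp N^{-e_r(d-1)},\qquad\text{and in particular}\qquad
 \Rad_1\asymp N^{-1/(d+1)}.
\]
\end{theorem}

Thus, without interaction, a well-identified finite-dimensional mean has a
nonparametric rate that deteriorates with the dimension. Accuracy $t$ costs
order $\eps^{-2}t^{-(d+1)}$ participants in one round, against
$\eps^{-2}t^{-2}$ with interaction.

\subsection{Special cases and extensions}

The dependence on $r$ in these bounds is mild enough to identify the required
number of rounds, including its leading constant.

\begin{corollary}\label{cor:rounds}
Take a metric in the open dense set of Theorem~\ref{thm:generic} and a
sufficiently large constant $C_\star$. As $N\to\infty$, the least $r$ with
$\Rad_r\le C_\star N^{-1/2}$ is
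\[
 \{1+o(1)\}\frac{\log\log N}{\log(1+2/\kappa)},\qquad\kappa=d-1.
\]
\end{corollary}

No finite amount of uniform smoothness removes the polynomial loss in one
round.

\begin{proposition}\label{prop:smooth}
Suppose Assumption~\ref{ass:cross} holds and let $s\ge0$ be an integer.
Restrict $\mathcal P$ to laws whose densities have $C^s$ norm at most a
sufficiently large constant. Then
$\Rad_1\ge c_sN^{-(s+q)/(2s+2q+\kappa)}$ for all large $N$.
\end{proposition}

\begin{remark}\label{rem:approx}
All lower bounds remain valid for $(\eps,\delta)$-locally private kernels,
including Gaussian ones, if $2n\delta<1/4-\alpha$. The reduction is in
Appendix~\ref{app:information}.
\end{remark}

\section{Statistical applications}\label{sec:applications}

\subsection{Directional and angular data}

On a round sphere the cut locus is a single antipodal point, and the
universal lower bound is attained.

\begin{corollary}\label{cor:sphere}
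On a round sphere of any dimension, and on a Riemannian product of circles,
$\Rad_r\asymp N^{-1/2}\log_rN$ for each fixed $r$.
\end{corollary}

A product of circles has cut loci of dimension $d-1$, but their faces stay
parallel as the base point moves. The size of the cut locus alone therefore
does not determine the rate.

\subsection{Axes, rotations and planar shapes}

Let $\mathbb F$ be the real numbers, complex numbers, quaternions or
octonions, with real dimension $q=1,2,4,8$. In the projective space
$\mathbb FP^k$, the cut locus of a point is a projective hyperplane.

\begin{corollary}\label{cor:projective}
Let $M=\mathbb FP^k$ with its standard metric, where $k\ge2$, and $k=2$ in
the octonionic case. Put $\kappa=q(k-1)$. Then
$\Rad_r\asymp N^{-e_r(\kappa)}$ for each fixed $r$, and the formula of
Corollary~\ref{cor:rounds} holds with this $\kappa$.
\end{corollary}

Axes in $\R^3$ form $\R P^2$, with one-round rate $N^{-1/3}$. The rotation
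group $\mathrm{SO}(3)$ is $\R P^3$ up to scale. Its rates in one, two and
three rounds are $N^{-1/4}$, $N^{-3/8}$ and $N^{-7/16}$. The shape space of
$k$ planar landmarks is $\mathbb CP^{k-2}$ \citep{Kendall1984}. Triangles
form a sphere and lose only a logarithm, whereas ten landmarks give the
one-round rate $N^{-1/16}$.

Extrinsic means on these spaces are functions of a bounded Euclidean mean,
which one round estimates at the root-$n$ rate. The choice between an
intrinsic and an extrinsic target can thus change the attainable rate under
local privacy.

\section{Concluding remarks}\label{sec:conclusion}

Uniform root-$n$ inference for an intrinsic mean needs an unbounded number of
rounds exactly when the manifold has a cut locus. The number needed grows
slowly: order $\log\log N$ rounds always suffice, and a generic compact
manifold requires that many.

Some questions remain. For special compact metrics outside
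Section~\ref{sec:applications}, such as general Grassmannians, our results
place the rate between $N^{-1/2}\log_rN$ and $N^{-e_r(d-1)}$ without
identifying it. We have not proved an upper bound matching
Proposition~\ref{prop:smooth}. The manifold is fixed throughout, and we have
not studied the dependence of the constants on dimension or the cost of
computing \eqref{eq:estimator}.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
We use the following sum rule. Suppose $\norm{b_j}\le B_j$, and $a_j$ has
norm and Lipschitz constant at most $A_j$. Put $\Gamma=\sum_jA_jB_j$. Then
\[
 a=\bigoplus_j(\Gamma B_j/A_j)^{1/2}a_j,\qquad
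 b=\bigoplus_j(\Gamma B_j/A_j)^{-1/2}b_j
\]
satisfy $\ip ab=\sum_j\ip{a_j}{b_j}$ and $\norm b\le1$, and $a$ has norm and
Lipschitz constant at most $\Gamma$. One extra coordinate makes $\norm b=1$.

First let $\rho\le\rho_*$, a small constant. Fix a smooth cutoff $\chi$ equal
to one on $\{|u|\le2\}$ and supported in $\{|u|<3\}$. Regard
\[
 f_y(u)=\chi(u)\,\rho^{-1}\bigl[\ell\{\Exp_z(\rho u),y\}-\ell(z,y)\bigr]
\]
as a function on the torus $[-\pi,\pi]^d$. It is uniformly bounded and
Lipschitz. Let $\nabla_{\!v}^{d+1}$ denote the finite difference of order
$d+1$ with step $v$. We claim that, for small $v$,
\begin{equation}\label{eq:difference}
 \int|\nabla_{\!v}^{d+1}(Df_y)|^2\,du\le C|v|^{q_0}.
\end{equation}
Here $q_0=1$ in case~(a), $q_0$ is the codimension of the cut locus in (b)
and (c), and $q_0=d+1$ in (d).

In case~(a), a Lipschitz semiconcave function has a Hessian measure of
locally bounded mass. By (G2), $Df_y$ is therefore uniformly bounded and of
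uniformly bounded variation. Its differences are $O(1)$ in $L^\infty$ and
$O(|v|)$ in $L^1$, which gives \eqref{eq:difference}.

In cases~(b) and (c), $\Cut(y)$ is a compact submanifold and
$d(x,y)=\operatorname{diam}M-d\{x,\Cut(y)\}$. Put
$\varrho(u)=\rho^{-1}d\{\Exp_z(\rho u),\Cut(y)\}$. Derivatives of $f_y$ of
order $l\ge1$ are $O(1+\varrho^{1-l})$, and $\{|u|\le4:\varrho\le t\}$ has
measure $O(t^{q_0})$. These bounds are uniform in $y$ by homogeneity. The
difference in \eqref{eq:difference} is at most
$C\min\{1,|v|^{d+1}(1+\varrho^{-d-1})\}$, and integration gives the claim. In
case~(d), $\ell$ is smooth and the claim is immediate.

Apply Parseval's identity to \eqref{eq:difference}, with $v$ equal to
$c2^{-j}$ times each coordinate vector. This gives
\begin{equation}\label{eq:block}
 \sum_{2^j\le|k|<2^{j+1}}|k|^2|\widehat f_y(k)|^2\le C2^{-jq_0},
 \qquad j\ge0.
\end{equation}
Let $\varphi$ be a smooth probability density supported in the unit ball, and
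let $\varphi_\eta$ be its rescaling to radius $\eta=h/\rho$. For $|u|\le1$
define
\[
 \ell_h\{\Exp_z(\rho u),y\}=\ell(z,y)+\rho\,(f_y*\varphi_\eta)(u).
\]
This is a smoothing at resolution $h$. Expand it in Fourier series and absorb
the zero frequency into $b_0(y)$. The $j$th dyadic block pairs the vectors
\[
 b_j=\bigl(|k|\widehat f_y(k)\bigr)_k,\qquad
 a_j=\bigl(\rho\,\widehat\varphi(\eta k)e^{\mathrm ik\cdot u}/|k|\bigr)_k,
\]
which we split into real and imaginary parts. As a function of
$x=\Exp_z(\rho u)$, $a_j$ has norm and Lipschitz constant at most
$C2^{jd/2}(1+\eta2^j)^{-d}$. By \eqref{eq:block} and the sum rule,
\[
 \Gamma\le C\sum_{j\ge0}2^{j(d-q_0)/2}(1+\eta2^j)^{-d}.
\]
This is $O(\eta^{-(d-q_0)/2})$ if $q_0<d$, $O\{\log(2/\eta)\}$ if $q_0=d$,
and $O(1)$ if $q_0>d$.

If $\rho>\rho_*$, cover $K'$ by finitely many balls of radius $\rho_*$. Apply
the construction in each at resolution $\min(h,\rho_*)$, and combine the
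results with a smooth partition of unity in $x$. The local terms $b_0$ are
bounded, so the sum rule gives the same bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Given $W_i$, the message is randomised response and so is private. For a unit
vector $b$, $\E\{W(a)\operatorname{sign}W(b)\}=\sqrt{2/\pi}\,\ip ab$. Hence
$\E\widehat F$ equals $F_h=\E\ell_h(\cdot,Y)$ up to an additive constant.

Since $|Z_i|=1$, the centred process $X=\widehat F-\E\widehat F$ has
increments with sub-Gaussian norm at most $C\sigma d(x,x')$, where
$\sigma=\Gamma/(\eps\sqrt m)$. We take a continuous version. A ball of radius
$t$ in $K'$ is covered by $(Ct/s)^d$ balls of radius $s\le t$. Dudley's tail
inequality \citep[Theorem~8.1.6]{Vershynin2018} gives, for $w\ge1$,
\begin{equation}\label{eq:dudley}
 \Prob\Bigl\{\sup_{x\in D\cap B(x_\star,t)}|X(x)-X(x_\star)|>C\sigma tw\Bigr\}
 \le2e^{-w^2}.
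\end{equation}

The function $F_P$ is semiconcave, and its supergradients vanish at a
minimum. Thus $F_h(x_\star)\le F_P(x_\star)+Ch^2$.
Assumption~\ref{ass:growth} gives
$F_h(x)\ge F_P(x_\star)+\frac\mu2\{d(x,x_\star)-2h\}_+^2$. Let
$t_i=2^iC'(h+\sigma v)$ with $C'$ large. If
$t_{i-1}<d(\widehat x,x_\star)\le t_i$, then
$|X(\widehat x)-X(x_\star)|\ge ct_i^2$. By \eqref{eq:dudley} with $w=2^iv$,
this has probability at most $2\exp(-4^iv^2)$. Sum over $i\ge1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Sections~\ref{sec:theory} and
\ref{sec:applications}]
Suppose $\Gamma\le C(\rho/h)^{\kappa/2}$ with $\kappa\ge1$, and put
$\vartheta=\kappa/(\kappa+2)$. In round $j$ write $i=r-j+1$ and set
\[
 n_j=\lfloor2^{-i}n\rfloor,\qquad
 h_j=(2^i\rho_{j-1}^\kappa/N)^{1/(\kappa+2)},\qquad
 \rho_j=\min(\rho_{j-1},C'\sqrt i\,h_j).
\]
Skip the round if $\rho_j=\rho_{j-1}$. If $C'$ is large, every other round
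has $h_j\le\rho_{j-1}$ and $n_j\ge1$, and
$\Gamma/(\eps\sqrt{n_j})\le Ch_j$. By Proposition~\ref{prop:round}, it loses
$x_\star$ with probability at most $2^{-i}\alpha$. Hence $\Rad_r\le\rho_r$.

The numbers $u_j=\sqrt N\rho_j$ satisfy $u_j\le C'2^iu_{j-1}^\vartheta$.
Since $\sum_ii\vartheta^{i-1}<\infty$, iteration gives
$u_r\le Cu_0^{\vartheta^r}$ with $C$ independent of $r$. That is,
\begin{equation}\label{eq:upper}
 \Rad_r\le CN^{-e_r(\kappa)}.
\end{equation}
This proves the upper bounds in Theorem~\ref{thm:generic} and
Corollary~\ref{cor:projective}. Taking $r$ with $\vartheta^r\log N\le1$
proves the upper bound in Theorem~\ref{thm:dichotomy}(a). Part~(b) follows
from Propositions~\ref{prop:factor}(d) and \ref{prop:round}.

On a sphere, use equal batches and $h_j=\min(\rho_{j-1},N^{-1/2})$. We may
then take $u_j\le C_r\log(e+u_{j-1})$, so $u_r\le C_r\log_rN$. On a product
of circles, $F_P$ is the sum of the marginal objectives, each of which
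satisfies Assumption~\ref{ass:growth}. Split the participants equally among
the factors and use level $\alpha/d$ in each.
\end{proof}

\section{Information in a private transcript}\label{app:information}

For a Hilbert-valued function $f$, write $\nu f=\int f\,d\nu$. The next lemma
is a Hilbert-space form of the contraction inequality of
\citet{DuchiJordanWainwright2018}, followed by a standard hybrid argument. We
allow the data law to change between rounds.

\begin{lemma}\label{lem:information}
Fix an $r$-round protocol.
\begin{enumerate}[(a)]
\item If two sequences of data laws differ by at most $\tau$ in total
variation in every round, the transcripts have Kullback--Leibler divergence
at most $CN\tau^2$.
\item Let $\theta$ be a random parameter. In the true experiment all data
have law $P_\theta$. In the auxiliary experiment the data of round $j$ have
law $P_\theta^{(j)}$. The joint laws of $\theta$ and the transcript differ in
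total variation by at most
\begin{equation}\label{eq:hybrid}
 C\sqrt N\sum_{j=1}^r\E\norm{(P_\theta-P_\theta^{(j)})f_j}.
\end{equation}
The expectation is taken in the auxiliary experiment. Each $f_j$ maps $K$
into the unit ball of a Hilbert space and is determined by the transcript
before round $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For one kernel $Q$, fix $y_1\in K$ and let $p_y$ be the density of
$Q(\cdot\mid y)$ with respect to $Q_1=Q(\cdot\mid y_1)$. Then
$e^{-\eps}\le p_y\le e^\eps$, so $f(y)=(p_y-1)/(2\eps)$ lies in the unit ball
of $L^2(Q_1)$, and
\[
 \mathrm{KL}(QP\,\|\,QP')\le\chi^2(QP\,\|\,QP')
 \le4e\,\eps^2\norm{(P-P')f}^2.
\]
The chain rule over at most $n$ messages gives (a).

Let $f_j$ be $n^{-1/2}$ times the direct sum of these functions over the
participants of round $j$. Given $\theta$ and the past, the two laws of that
round have divergence at most $CN\|(P_\theta-P_\theta^{(j)})f_j\|^2$. Replace
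true rounds by auxiliary ones one at a time, starting with the first. Each
replacement changes a single round, and all rounds before it are already
auxiliary. Pinsker's inequality gives (b).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dichotomy}(a)]
Fix $y\ne o$ close to $o$, and let $P_p=(1-p)\delta_o+p\delta_y$. Its mean is
at fraction $p$ along the geodesic from $o$ to $y$. If $d(o,y)$ is small
enough, then $P_p\in\mathcal P$: the Hessian is at least $\mu$ on a fixed
ball about $o$, and the triangle inequality gives the growth outside it. For
$p=cN^{-1/2}$, Lemma~\ref{lem:information}(a) bounds the total variation
between the transcripts under $P_0$ and $P_p$ by $1/4$. Under one of the two
laws, the error is at least $p\,d(o,y)/2$ with probability at least $1/4$.
\end{proof}

Every lower bound below also has error probability at least $1/4$, which
justifies Remark~\ref{rem:approx} as follows. Given an
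$(\eps,\delta)$-private kernel, discard the part singular to $Q_1$, clip
$p_y$ to $[e^{-\eps},e^\eps]$, and renormalise. Each message law changes by
at most $2\delta$ in total variation, and the transcript by at most
$2n\delta$. Since $\delta\le1/(8n)\le\eps/8$, the new kernel is
$3\eps$-private. Lemma~\ref{lem:information} holds for such kernels with a
larger constant.

\section{The lower bound for an arbitrary cut locus}\label{app:universal}

We first show that averaging over a small ball of observations controls the
Hessian, however irregular the cut locus is.

\begin{lemma}\label{lem:hessian}
Let $\nu$ be a probability measure with a smooth density at most $Ch^{-d}$,
supported in a ball of small radius $h$ inside a fixed compact set. On any
fixed relatively compact coordinate ball, $\nabla F_\nu$ is Lipschitz with
constant $C/h$.
\end{lemma}

\begin{proof}
Work in coordinates. By (G2), $D_x\ell$ and $D_y\ell$ have locally bounded
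variation. Off the cut locus, $(y,D_y\ell)$ determines the minimising
geodesic. Hence $D_x\ell=\Lambda(y,D_y\ell)$ almost everywhere, where
$\Lambda$ is given by the geodesic flow and is Lipschitz on compact sets.
Difference quotients give the inequalities of measures
\[
 |D_xD_x\ell|\le C|D_xD_y\ell|,\qquad
 |D_yD_x\ell|\le C(1+|D_yD_y\ell|).
\]
Mixed derivatives commute, and $D_y^2\ell$ is bounded above. Therefore
$|D_x^2\ell|\le C(C-\Delta_y\ell)$, where $\Delta_y$ is the coordinate
Laplacian.

Let $\chi(y)\ge0$ equal one on the support of $\nu$, with support of radius
$Ch$ and gradient $O(1/h)$. For every test function $\phi(x)\ge0$,
\[
 \int\phi\,|D^2F_\nu|\le Ch^{-d}\iint\phi\,(C\chi+D\chi\cdot D_y\ell)
 \le\frac Ch\int\phi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $b_{-m},\ldots,b_{2m}$ lie in the unit ball of a Hilbert space, and put
$H_i=\sum_{0<|k|\le m}b_{i+k}/k$. If $I\in\{1,\ldots,m\}$ is random and its
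law has Kullback--Leibler divergence $D$ from the uniform law, then
$\E\norm{H_I}\le C(1+D)$.
\end{lemma}

\begin{proof}
Convolution with $(1/k)_{k\ne0}$ has norm at most $Cp$ on
$\ell^p(\mathbb Z)$ for $p\ge2$ \citep{BanuelosKwasnicki2019}. The kernel
$(1-|k|/m)_+/k$ is an average of its modulations against the Fej\'er kernel,
and it differs from our kernel by at most $2$ in $\ell^1$. So our kernel has
norm at most $Cp$ too. Applying an isonormal process and averaging extends
the bound to Hilbert-valued sequences. Thus
$m^{-1}\sum_{i=1}^m\norm{H_i}^p\le4(Cp)^p$, and so
$m^{-1}\sum_i\exp(c\norm{H_i})\le C$. The variational formula for relative
entropy gives $c\,\E\norm{H_I}\le D+\log C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(c)]
Fix $r$. By part~(a) it suffices to treat large $N$.

\emph{Step 1: a dense family of similar kinks.}
The set of $x$ with $\Cut(x)\ne\emptyset$ is nonempty. It is open, because a
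geodesic segment that fails to minimise still fails after a small
perturbation. By (G3) it is covered by the closed sets
\begin{multline*}
 \{x:\text{two minimising geodesics from $x$ to some $y\in B(o,l)$}\\
 \text{have initial velocities at least $1/l$ apart}\},\qquad l\ge1.
\end{multline*}
By Baire's theorem, one of these sets contains a ball. Let $K$ contain this
ball and $B(o,l+1)$.

Use normal coordinates at the centre of the ball. All gradients and Hessians
in this proof are taken in these coordinates. Let $\eta>0$ be small,
depending on $r$ and $\mu$. Choose a coordinate ball $U$ on which the metric,
and the Hessian of $\ell(\cdot,z)$ for each $z\in U$, are within $\eta$ of
the identity.

For $t\in U$ choose $y_t$ as above. Let $S_t\subset\R^d$ be the convex hull
of the supergradients of $\ell(\cdot,y_t)$ at $t$ given by (G2). It is compact
and uniformly bounded, with diameter at least $w_0=1/(2l)$. Limits of
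minimising geodesics minimise. Hence there is an integer $l(t)$ such that
$D_x\ell(x,y)$ is within $\eta$ of $S_t$ whenever $y\notin\Cut(x)$ and
$(x,y)$ is within $1/l(t)$ of $(t,y_t)$.

Compact convex sets form a separable space in the Hausdorff metric. Thus $U$
is a countable union of sets on each of which $l(t)$ is constant and the
$S_t$ are within $\eta$ of each other. By Baire's theorem again, one such set
$E$ is dense in a ball $U'\subset U$. Fix $S=S_t$ for one $t\in E$.

For $t\in U'$ and small $h$, choose $t'\in E$ with $|t'-t|\le h$. Let
$\nu_{t,h}$ be a measure as in Lemma~\ref{lem:hessian} on $B(y_{t'},h)$. We
claim that, when $|v|$ is sufficiently small and $|v|\ge h/\eta$, the
gradient $\mathsf g=\nabla F_{\nu_{t,h}}(t+v)$ satisfies
\begin{equation}\label{eq:kink}
 \operatorname{dist}(\mathsf g,S)\le2\eta,\qquad
 \ip{\mathsf g}v\le\min_{u\in S}\ip uv+C\eta|v|,
\end{equation}
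with $C$ independent of $\eta$. The first bound holds because $S$ is convex.
For the second, use semiconcavity twice:
\begin{align*}
 \ip{\mathsf g}v&\le F_{\nu_{t,h}}(t+v)-F_{\nu_{t,h}}(t)+C|v|^2\\
 &\le\ell(t'+v,y_{t'})-\ell(t',y_{t'})+C(h+|v|^2)
 \le\min_{u\in S_{t'}}\ip uv+C(h+|v|^2).
\end{align*}

\emph{Step 2: nested perturbations.}
Let $\lambda=c_0N^{-1/2}$ with $c_0$ small, and define
\[
 m_1=\lfloor N^{1/10}\rfloor,\qquad L_j=\sum_{k=1}^{m_j}\frac1k,\qquad
 m_{j+1}=\lfloor L_j^{1/6}\rfloor,\qquad s_j=\lambda m_j^3.
\]
Then $L_r\asymp\log_rN$, each $m_j$ tends to infinity, and $m_js_j\to0$. Let
$I_1,\ldots,I_{r+1}$ be independent, with $I_j$ uniform on $\{1,\ldots,m_j\}$
for $j\le r$ and $I_{r+1}$ uniform on $\{0,1\}$.

Let $p_1$ be the centre of $U'$, and let $v_0$ be a unit vector along a
diameter of $S$. Given $p_j$ and $v_{j-1}$, set
\[
 t_{j,i}=p_j+is_jv_{j-1},\qquad \nu_{j,i}=\nu_{t_{j,i},\,\eta^2s_j}
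 \quad(-m_j\le i\le2m_j),\qquad z_j=t_{j,I_j}.
\]
The background and the signal at level $j$ are
\[
 \beta_j=\lambda\sum_i\nu_{j,i},\qquad
 \sigma_j=a_j\sum_{0<|k|\le m_j}\frac{\nu_{j,I_j+k}}k,
\]
where
\[
 a_j=\frac{I_{j+1}s_{j+1}}{L_j}\le\frac\lambda{m_{j+1}^2}\quad(j<r),\qquad
 a_r=\lambda I_{r+1}.
\]
Let $\tau=\lambda\sum_{j\le r}(3m_j+1)$ be the total background mass, and let
$G$ be the Hessian of $(1-\tau)\ell(\cdot,z_1)$ at $z_1$. The recursion
continues with
\[
 p_{j+1}=z_j-G^{-1}\nabla F_{\beta_j}(z_j),\qquad
 v_j=-\frac{G^{-1}}{L_j}\sum_{0<|k|\le m_j}
 \frac{\nabla F_{\nu_{j,I_j+k}}(z_j)}k.
\]
Thus the grid of level $j$ depends only on $I_1,\ldots,I_{j-1}$, and
\begin{equation}\label{eq:newton}
 z_{j+1}=z_j-G^{-1}\nabla F_{\beta_j+\sigma_j}(z_j),\qquad j<r.
\end{equation}

The directions $v_j$ do not degenerate. Write $w(v)$ for the width of $S$ in
the direction of $v$. Average \eqref{eq:kink} separately over positive and
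negative $k$, with weights $1/(|k|L_j)$. This gives $u_\pm\in S$ with
\[
 |v_j-(u_--u_+)|\le C\eta,\qquad |u_+-u_-|\ge w(v_{j-1})-C\eta.
\]
Consequently $|v_j|\le C$, and both $|v_j|$ and $w(v_j)$ are at least
$w(v_{j-1})-C\eta$. Choose $\eta$ so small that these are at least
$w_0/2\ge\eta$ for all $j\le r$. By induction, this also verifies the
condition $|v|\ge h/\eta$ in each use of \eqref{eq:kink}. From now on,
constants may depend on $r$ and $\eta$.

Each $\sigma_j$ has total mass zero and $|\sigma_j|\le\beta_j$. Hence
\[
 P=(1-\tau)\delta_{z_1}+\sum_{j=1}^r(\beta_j+\sigma_j),\qquad
 P^{(j)}=P-\sum_{l\ge j}\sigma_l
\]
are probability measures.

\emph{Step 3: the means are separated.}
By Lemma~\ref{lem:hessian}, the Hessians of $F_{\beta_j}$ and $F_{\sigma_j}$
on $U$ are $O(\lambda m_j/s_j)=O(m_j^{-2})$. The Hessian of $F_P$ on $U$ is
therefore within $2\eta$ of the identity. By \eqref{eq:newton},
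$|z_r-z_j|=O(\lambda m_j)$, and
\begin{align*}
 \nabla F_P(z_r)={}&G(z_r-z_1)+O(\lambda^2m_1^2)\\
 &+\sum_{j<r}\{\nabla F_{\beta_j+\sigma_j}(z_j)+O(\lambda/m_j)\}
 +O(\lambda m_r)=O(\lambda m_r).
\end{align*}
So $F_P$ has a critical point $x_\star$ within $O(\lambda m_r)$ of $z_r$. For
small $\eta$, Assumption~\ref{ass:growth} holds on $U$ by strong convexity.
It holds outside $U$ because there $d(x,x_\star)\ge c$, while
$F_P(x)\ge(1-\tau)\ell(x,z_1)$ and $F_P(x_\star)=o(1)$. Thus
$P\in\mathcal P$.

Fix $I_1,\ldots,I_r$ and switch $I_{r+1}$ from $0$ to $1$. The gradient at
$z_r$ changes by $-\lambda L_rGv_r$, whose norm is at least $c\lambda L_r$.
At either mean the change is the same up to $O(\lambda/m_r)$. The Hessians
are bounded, so the two means are at least $c\lambda L_r$ apart.

\emph{Step 4: the last index is hidden.}
Apply Lemma~\ref{lem:information}(b) with the laws $P^{(j)}$. Fix
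$j\le l\le r$ and condition on $I_1,\ldots,I_{l-1}$. The auxiliary laws of
the rounds before $j$ then depend on the remaining indices only through
$\beta_{l+1},\ldots,\beta_r$. For $l<r$, these measures have total mass
$O(\lambda m_{l+1})$. By Lemma~\ref{lem:information}(a) and convexity of
relative entropy, the conditional mutual information between $I_l$ and the
transcript before round $j$ is at most $Cm_{l+1}^2$. For $l=r$ it is zero.

Condition also on that transcript, apply Lemma~\ref{lem:hilbert} to
$b_i=\nu_{l,i}f_j$, and average. The bound on $a_l$ gives
\[
 \E\norm{\sigma_lf_j}\le C\lambda,\qquad j\le l\le r.
\]
Thus \eqref{eq:hybrid} is at most $Cc_0\le1/4$ when $c_0$ is small.

In the auxiliary experiment, $I_{r+1}$ is independent of the transcript and
the other indices. There the estimate misses the mean of $P$ by at least
$c\lambda L_r/2$ with probability at least $1/2$. In the true experiment this
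probability is at least $1/4>\alpha$, so $\Rad_r\ge c\lambda L_r/2$.
\end{proof}

Together with Appendix~\ref{app:upper}, this also proves
Corollary~\ref{cor:sphere}.

\section{The lower bound for crossing cut loci}\label{app:poly}

Work in the coordinates of Assumption~\ref{ass:cross}. Call a smooth function
$\Psi$ on $\R^q$ an \emph{$H$-profile} if it is supported in $\{|t|\le2H\}$,
its moments of order at most $d$ vanish, and
\[
 \norm\Psi_1\le C,\qquad|\Psi(t)|\le C|t|^{-q}.
\]
For a smooth $a$ supported near $y_0'$, define the signed measure
\[
 [a,\Psi]_z(dy)=a(y')\,\Psi\{y''-\Phi(z,y')\}\,dy.
\]

\begin{lemma}\label{lem:radon}
There are neighbourhoods of $x_0$ and $y_0'$ with the following property. Fix
$a$ supported in the second. Let $z$ be uniform on a ball of radius
$\rho\ge H$ in the first, and let $\Psi$ be an $H$-profile. For every $f$
with values in the unit ball of a Hilbert space,
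\[
 \E\norm{[a,\Psi]_zf}^2\le C(H/\rho)^\kappa.
\]
\end{lemma}

\begin{proof}
Let $Tf(z)=[a,\Psi]_zf$. Put $\Lambda=\Psi*\Psi(-\,\cdot)$, which is a
$2H$-profile with a larger constant. For $s=|z-z'|$, the kernel of $TT^*$ is
\[
 k(z,z')=\int a(y')^2\Lambda\{s\Theta(y')\}\,dy',\qquad
 \Theta(y')=\frac{\Phi(z,y')-\Phi(z',y')}s.
\]
The maps $\Theta$ have uniformly bounded derivatives, and they are
$C^1$-close to $D_x\Phi(x_0,\cdot)\omega$ with $\omega=(z-z')/s$. By
Assumption~\ref{ass:cross} and compactness of the unit sphere, the
neighbourhoods can be chosen so that each $\Theta$ falls into one of two
cases.

In the first case $|\Theta|\ge c$ throughout. Then $|k|\le Cs^{-q}$, and
$k=0$ for $s\ge CH$. In the second case, $\Theta$ together with $\kappa-q$ of
the coordinates of $y'$ is a coordinate system, with uniform bounds. The
image of $a^2dy'$ under $\Theta$ then has a density $p$ with bounded
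derivatives, and $k=s^{-q}\int\Lambda(t)p(t/s)\,dt$. Expanding $p$ to order
$d$ and using the vanishing moments, we obtain in both cases
\[
 |k(z,z')|\le Cs^{-q}\min(1,H/s)^{d+1}.
\]

Since $d-q=\kappa\ge1$, the integral of this bound over $z'$ is
$O(H^\kappa)$. Schur's test gives $\norm T_{L^2\to L^2}^2\le CH^\kappa$, also
for Hilbert-valued functions. For $z$ in the given ball, $Tf(z)$ involves
only the values of $f$ on a fixed set of measure $O(\rho^q)$. Hence
$\E\norm{Tf(z)}^2\le C\rho^{-d}H^\kappa\rho^q$.
\end{proof}

We need two properties of the associated objectives. With
$t=y''-\Phi(x,y')$, \eqref{eq:normal-form} gives
\begin{equation}\label{eq:score}
 \nabla_x\ell=\nabla_xA-|t|\nabla_xA_1+A_1D_x\Phi(x,y')^{\mathsf T}\,t/|t|.
\end{equation}
For fixed $(y',t)$ this is smooth in $x$, uniformly in $t$. Changing
variables from $y''$ to $t$ in $\nabla F_{[a,\Psi]_z}(x)$ and differentiating
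once more shows that, near $x_0$,
\begin{equation}\label{eq:profile-hessian}
 \norm{\nabla^2F_{[a,\Psi]_z}}\le C(\norm\Psi_1+\norm{\nabla\Psi}_1).
\end{equation}
The same substitution shows that $F_\pi$ is smooth near $x_0$ for any smooth
density $\pi$ supported near $y_0$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Step 1: profiles.}
Fix a smooth probability density $\pi$ supported in the chart at $y_0$ and
positive at $y_0$. Fix a smooth $a\ge0$ with $a(y_0')>0$ and sufficiently
small support. Put $D(y')=D_x\Phi(x_0,y')$. No $D(\cdot)\omega$ with
$\omega\ne0$ vanishes identically near $y_0'$, so
\[
 V=\int a(y')A_1\{x_0,y',\Phi(x_0,y')\}D(y')^{\mathsf T}D(y')\,dy'
\]
is positive definite. Choose three smooth functions on $\R^q$.
\begin{enumerate}[(i)]
\item An even $b\ge0$, equal to one on $\{|t|\le3\}$ and supported in
$\{|t|\le4\}$.
\item An even $\zeta$ supported in the unit ball, with integral one and
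vanishing moments of orders $1,\ldots,d$.
\item A vector field $\psi(t)=\psi_0(|t|)t/|t|$, with $\psi_0$ supported in
$(1/2,1)$, whose moments of order at most $d$ vanish and which satisfies
$\int(t/|t|)\psi(t)^{\mathsf T}dt=I_q$.
\end{enumerate}
For (iii), require $\int\psi_0(s)s^{q-1+k}ds$ to vanish for $1\le k\le d$ but
not for $k=0$. The moment of order zero vanishes because $\psi$ is odd. Write
$b_h=h^{-q}b(\cdot/h)$, and similarly for $\zeta$ and $\psi$.

\emph{Step 2: nested perturbations.}
Let $\tau,h_0,c_1,c_2$ be small constants, and let $c_3$ be small in terms of
them. Take $0<\lambda\le c_1/r$ and scales satisfying
\begin{equation}\label{eq:scales}
 \rho_0=h_0,\qquad\rho_j=c_2\lambda h_j,\qquad
 h_j\le c_3\rho_{j-1}\qquad(1\le j\le r).
\end{equation}
Let $w_0,\ldots,w_r$ be independent and uniform on the unit ball of $\R^d$,
and put $z_j=x_0+\sum_{l\le j}\rho_lw_l$.

Let $P_0=(1-\tau)\omega_0+\tau\pi$, where $\omega_0$ is the law of
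\[
 \Exp_{z_0}\Bigl\{\frac\tau{1-\tau}\operatorname{grad}F_\pi(z_0)+\tau W\Bigr\}
\]
and $W$ has a fixed smooth radial density on the unit ball of $T_{z_0}M$.
Then $\nabla F_{P_0}(z_0)=0$. For $j\ge1$, put
$P_j=P_{j-1}+\beta_j+\sigma_j$, where
\begin{align*}
 \beta_j&=\lambda h_j\,[a,\ b_{h_j}-b_{h_j}*\zeta_{h_{j-1}}]_{z_{j-1}},\\
 \sigma_j(dy)&=\lambda h_j\,a(y')
 \bigl\langle D(y')\xi_j,\ \psi_{h_j}\{y''-\Phi(z_{j-1},y')\}\bigr\rangle\,dy.
\end{align*}
The profile in $\beta_j$ is an $h_{j-1}$-profile, and the components of
$\psi_{h_j}$ are $h_j$-profiles. In particular, both measures have mass zero.
By \eqref{eq:profile-hessian}, their objectives have Hessians $O(\lambda)$
and $O(\lambda|\xi_j|)$.

We choose $\xi_j\in\R^d$ inductively, with $|\xi_j|\le1$, so that
$\nabla F_{P_j}(z_j)=0$. The Hessian of $F_{P_{j-1}}$ is bounded because
$r\lambda\le c_1$, so $\nabla F_{P_{j-1}}(z_j)=O(\rho_j)$. The profile in
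$\beta_j$ is even with integral zero, so \eqref{eq:score} gives
$\nabla F_{\beta_j}(z_{j-1})=O(\lambda h_jh_0)$. Moving from $z_{j-1}$ to
$z_j$, and using \eqref{eq:score} with (iii) for the signal, we obtain
\[
 |\nabla F_{P_{j-1}+\beta_j}(z_j)|\le C(c_2+h_0)\lambda h_j,\qquad
 \nabla F_{\sigma_j}(z_j)=\lambda h_j\{V+O(c_2+h_0)\}\xi_j.
\]
The linear equation for $\xi_j$ therefore has a solution with
$|\xi_j|\le C(c_2+h_0)$, which depends only on $w_0,\ldots,w_j$.

\emph{Step 3: membership in the model.}
The first term of $\beta_j$ is nonnegative. Its density equals
$\lambda h_j^{1-q}a(y')$ on the tube $|y''-\Phi(z_{j-1},y')|\le3h_j$. This
tube contains the supports of $\sigma_j$ and of the second term of
$\beta_{j+1}$. Their densities are at most $C|\xi_j|$ and $Ch_{j+1}/h_j$
times that value, and both ratios are below $1/2$. The second term of
$\beta_1$ is dominated by $\tau\pi$ if $c_3$ is small. Hence $P_r$ and
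$P^{(j)}=P_{j-1}+\beta_j$ are probability measures.

On a small fixed ball about $x_0$, the Riemannian Hessian of $\ell(\cdot,y)$
is at least $(1+\mu)/2$ for every $y$ in that ball. The Hessian of $F_{P_r}$
there is at least $(1+\mu)/2-C(\tau+c_1)\ge\mu$. Moreover,
$F_{P_r}=\ell(\cdot,z_r)+O(\tau+h_0)$ uniformly on $M$, which gives the
growth outside the ball. Thus $P_r\in\mathcal P$, with mean $z_r$.

\emph{Step 4: the last displacement is hidden.}
Apply Lemma~\ref{lem:information}(b) with true law $P_r$ and auxiliary laws
$P^{(j)}$. The law $P^{(j)}$ depends only on $w_0,\ldots,w_{j-1}$. Condition
on the auxiliary transcript before round $j$ and on all $w_l$ except
$w_{j-1}$. Then each of $z_{j-1},\ldots,z_{r-1}$ is uniform on a ball of
radius $\rho_{j-1}$. The difference
\[
 P_r-P^{(j)}=\sum_{l\ge j}\sigma_l+\sum_{l>j}\beta_l
\]
is a combination of at most $Cr$ measures $[\tilde a,\Psi]_{z_l}$, with
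coefficients bounded by $\lambda h_j$. Here $l\ge j-1$, each $\Psi$ is a
deterministic $h_j$-profile, and $\tilde a$ is $a$ or an entry of $aD$. By
Lemma~\ref{lem:radon}, \eqref{eq:hybrid} is at most
\begin{equation}\label{eq:tv}
 C\sqrt N\sum_{j=1}^rr\lambda h_j(h_j/\rho_{j-1})^{\kappa/2}.
\end{equation}

In the auxiliary experiment, $w_r$ is independent of the transcript and of
$z_{r-1}$. So the estimate misses $z_r$ by at least $c\rho_r$ with
probability at least $1/2$. Therefore $\Rad_r\ge c\rho_r$ whenever
\eqref{eq:scales} holds and \eqref{eq:tv} is at most $1/4$.

\emph{Step 5: choice of scales.}
Take $\lambda=c_1/r$ and $N'=C'r^{\kappa+2}N$, and define
$h_j^{\kappa+2}=h_{j-1}^\kappa/N'$. With $\vartheta=\kappa/(\kappa+2)$,
\[
 h_j=(N')^{-1/2}(h_0^2N')^{\vartheta^j/2}.
\]
Then \eqref{eq:tv} is at most $Cr^{1+\kappa/2}(N/N')^{1/2}\le1/4$ for a large
$C'\ge h_0^{-2}$. Also $h_j/h_{j-1}\le N^{-\vartheta^r(1-\vartheta)/2}$, so
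\eqref{eq:scales} holds if $N^{\vartheta^r/2}\ge(Cr)^{1+\kappa/2}$. In that
case
\[
 \Rad_r\ge c\rho_r\ge c\,r^{-2-\kappa/2}N^{-1/2+\vartheta^r/2}.
\]
Otherwise $N^{-e_r(\kappa)}\le(Cr)^{1+\kappa/2}N^{-1/2}$, and the claim
follows from Theorem~\ref{thm:dichotomy}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Use Steps~1--4 with $r=1$, $h_1=h$ and $\lambda=c_1h^{s+q-1}$. The densities
of $P_0$, $\beta_1$ and $\sigma_1$ are then bounded in $C^s$. Expression
\eqref{eq:tv} is at most $C\sqrt N\,h^{s+q+\kappa/2}$, and
$\rho_1=ch^{s+q}$. Take $h=cN^{-1/(2s+2q+\kappa)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
By \eqref{eq:upper}, the condition $\vartheta^r\log N\le1$ is sufficient. By
Theorem~\ref{thm:poly}, the condition $\vartheta^r\log N\le C\log(2r)$ is
necessary. Take logarithms and use $1/\vartheta=1+2/\kappa$.
\end{proof}

\section{Verification of the geometric condition}\label{app:geometry}

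\subsection{Generic metrics}

Suppose $x_0$ and $y_0$ are joined by exactly two minimising geodesics
$\gamma_1,\gamma_2$, and are conjugate along neither. Near $(x_0,y_0)$ we then
have $d=\min(d_1,d_2)$, where $d_i$ is the smooth length of the nearby
geodesic. The two geodesics have different velocities at each end, so
$\phi=d_1-d_2$ has $D_x\phi\ne0$ and $D_y\phi\ne0$. Let $\mathcal G$ be the
set of metrics having such a pair for which
\begin{equation}\label{eq:rotational}
 D_xD_y\phi\ \text{ is nondegenerate on }\ \ker D_x\phi\times\ker D_y\phi.
\end{equation}
This is the rotational curvature condition of \citet{PhongStein1986}. The
next lemma, Theorem~\ref{thm:poly} and \eqref{eq:upper} together prove
Theorem~\ref{thm:generic}.

\begin{lemma}\label{lem:generic}
For compact $M$ with $d\ge2$, the set $\mathcal G$ is open and dense. Every
metric in it satisfies Assumption~\ref{ass:cross} with $q=1$.
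\end{lemma}

\begin{proof}
\emph{Normal form.}
By the implicit function theorem, $\phi=W(x,y)\{y''-\Phi(x,y')\}$ in suitable
coordinates, with $W$ smooth and nonzero. Then
\[
 \ell=\tfrac14(d_1^2+d_2^2)-\tfrac14(d_1+d_2)|\phi|
\]
has the form \eqref{eq:normal-form}. The space $\ker D_y\phi$ projects
isomorphically onto the $y'$ coordinates, and the bilinear form in
\eqref{eq:rotational} equals $-WD_xD_{y'}\Phi$. So $D_x\Phi\,\omega=0$ with
$\omega\ne0$ implies $D_{y'}(D_x\Phi\,\omega)\ne0$, as required.

\emph{Openness.}
By the implicit function theorem, $d_1$ and $d_2$ depend continuously in
$C^2$ on the metric. For nearby metrics and endpoints, compactness shows that
every minimising geodesic is close to $\gamma_1$ or $\gamma_2$, so
$d=\min(d_1,d_2)$ persists. Since $D_y\phi\ne0$, the perturbed $\phi$ has a
nearby zero, at which \eqref{eq:rotational} still holds.

\emph{Density.}
Given any $g$, (G3) supplies distinct unit-speed minimising geodesics
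$\gamma_1,\gamma_2:[0,L]\to M$ from some $x_0$ to some $y_0$. They meet only
at their ends. Suppose $u\ge0$ is smooth and vanishes on both. Replacing $g$
by $(1+2u)g$ keeps both geodesics minimising and leaves the metric and
connection along them unchanged. It adds
$\int_0^L\operatorname{Hess}u(X,X)$ to the index form of each, for normal
fields $X$.

First take $u$ arbitrarily small, vanishing exactly on
$\gamma_1\cup\gamma_2$, with positive definite normal Hessian near the two
midpoints. Every other path is now strictly longer. The old index forms on
fields vanishing at both ends were nonnegative. A null field of a new index
form is therefore an old Jacobi field that vanishes on an interval, and so is
zero. We may thus assume that $\gamma_1,\gamma_2$ are the only minimisers and
that neither is conjugate.

Next take $u=tv$ with $t\ge0$. Here $v$ is half the squared distance to
$\gamma_1$, multiplied by a cutoff supported near its midpoint and away from
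$\gamma_2$. Let $\chi$ be the restriction of the cutoff to $\gamma_1$, chosen
positive exactly on an interval $(s_1,s_2)$ with $0<s_1<s_2<L$. The index
form of $\gamma_1$ becomes
\[
 \mathcal I_t(X)=\mathcal I_0(X)+t\int_0^L\chi|X|^2.
\]
In a parallel normal frame, let $J_t$ be the matrix Jacobi field with
$J_t(0)=0$ and $J_t'(0)=I$. The Jacobi equation is affine in $t$, so $J_t(L)$
is analytic in $t$. It is invertible for $t\ge0$, and
\[
 D_xD_yd_1(\omega,\omega')=-\ip{\omega^\perp}{J_t(L)^{-1}(\omega')^\perp},
\]
where $\perp$ denotes the component normal to the geodesic.

We claim that $J_t(L)^{-1}\to0$ as $t\to\infty$. The Jacobi field $X_t$ with
$X_t(0)=0$ and $X_t(L)=\omega'$ minimises $\mathcal I_t$ among fields with
these boundary values. A competitor supported in $(s_2,L]$ gives
$\mathcal I_t(X_t)\le C$. Since $\mathcal I_0$ is coercive on fields
vanishing at both ends, $X_t$ is bounded in $H^1$ and
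$t\int\chi|X_t|^2\le C$. Equicontinuity gives $X_t(s_1)\to0$. The Jacobi
equation on $[0,s_1]$ does not depend on $t$, so
\[
 J_t(L)^{-1}\omega'=X_t'(0)=J_0(s_1)^{-1}X_t(s_1)\to0.
\]

The kernels in \eqref{eq:rotational} and the form $D_xD_yd_2$ do not depend
on $t$. At each end, the kernel is the hyperplane orthogonal to
$\gamma_1'-\gamma_2'$. This hyperplane does not contain $\gamma_2'$, so it
projects isomorphically onto the normal space of $\gamma_2$. Hence
$D_xD_yd_2$ is nondegenerate on the two kernels. The determinant of the form
in \eqref{eq:rotational} is thus analytic in $t\ge0$ and has a nonzero limit
at infinity. It is therefore nonzero for arbitrarily small $t>0$.
\end{proof}

\subsection{Projective spaces}

\begin{proof}[Proof of Corollary~\ref{cor:projective}]
Normalise the diameter to $\pi/2$. Use the affine charts $[x':x'':1]$ and
$[y':1:-\overline{y''}]$, with $x',y'\in\mathbb F^{k-1}$ and
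$x'',y''\in\mathbb F$. Then
\[
 \cos d(x,y)=\frac{|y''-\Phi(x,y')|}{(1+|x|^2)^{1/2}(1+|y|^2)^{1/2}},\qquad
 \Phi(x,y')=x''+\sum_i\overline{y_i'}\,x_i'.
\]
For the octonions, this follows by writing $\cos^2d$ as the trace inner
product of the two rank-one idempotents and using the identities
$\ip{uv}w=\ip v{\bar uw}=\ip u{w\bar v}$.

With $s=\cos d$,
\[
 2\ell=\pi^2/4+\arcsin^2s-\pi s\,\frac{\arcsin s}s.
\]
Near $s=0$, both $\arcsin^2s$ and $(\arcsin s)/s$ are smooth functions of
$s^2$. So \eqref{eq:normal-form} holds at $x_0=0$, $y_0=0$. The map
\[
 y'\mapsto D_x\Phi\,\omega=\omega''+\sum_i\overline{y_i'}\,\omega_i'
\]
is nonzero at the origin if $\omega''\ne0$. Otherwise some $\omega_i'\ne0$,
and the map is onto because $\mathbb F$ is a division algebra. Thus
Assumption~\ref{ass:cross} holds with $\kappa=q(k-1)$.
Theorem~\ref{thm:poly} now matches \eqref{eq:upper}, which holds with this
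$\kappa$ by Proposition~\ref{prop:factor}(b). The proof of
Corollary~\ref{cor:rounds} applies unchanged.
\end{proof}

\end{document}
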